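\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,latexsym}
\usepackage{enumerate}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\Proof}{\noindent{\bf Proof.}\ }
\newcommand{\HB}{\hfill{$\Box$}\par\medskip}
\newcommand{\tO}{\tilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Fast Iterated Dominance by Mixed Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how to eliminate iteratively the strategies dominated by mixed
strategies without paying anew for each round. In two-player games with
integer payoffs and at most $m$ strategies per player, the rationalizable
and the iteratively admissible strategies are computed exactly in
$\tO(m^{3.53}L)$ arithmetic operations, where $L$ is the usual size
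parameter of linear programming. For a fixed number of players and payoffs
in $[0,1]$, a randomized algorithm finds the correlated rationalizable
strategies, up to any fixed margin, in time nearly linear in the size of
the game.
\end{abstract}

\section{Introduction}

Dominance by mixed strategies underlies two standard solution concepts for
finite strategic games. Iterated elimination of strictly dominated
strategies yields the rationalizable strategies of \cite{Ber84} and
\cite{Pea84}, with correlated beliefs when there are more than two players.
Removing in each round all weakly dominated strategies yields the
iteratively admissible strategies, see \cite{BFK08}.

Both sets can be computed in polynomial time, since a single test of
dominance is a linear program, see \cite{CS05}. But in a two-player game
with $m$ strategies per player the elimination can last for order $m$
rounds, and after each round the surviving strategies are tested again.
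This makes order $m^2$ linear programs. The solvers of \cite{CLS19} and
\cite{Bra20} then give at best about $m^{2+\omega}L$ operations, where
$\omega\geq 2$ is the exponent of matrix multiplication and $L$ is the
size parameter recalled in Section \ref{sec:SM}. If the payoffs lie in
$[0,1]$ and an error $\eps$ is tolerated, the sampling method of
\cite{GK95} gives $\tO(m^3/\eps^2)$. We are not aware of published bounds
that improve on such a round by round computation.

We prove that most of this repeated work can be avoided.
\begin{itemize}
\item For two players and integer payoffs, the rationalizable and the
iteratively admissible strategies can be computed exactly and
deterministically in $\tO(m^{3.53}L)$ arithmetic operations. The same
bound holds for carrying out any chosen order of elimination of strictly
or weakly dominated strategies.

\item For a fixed number $n$ of players and payoffs in $[0,1]$, a
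randomized algorithm using $\tO(m^n/\eps^2)$ operations keeps every
correlated rationalizable strategy and, with high probability, removes
every strategy that is iteratively dominated with margin $\eps$. For two
players this is, up to logarithmic factors, what the method of \cite{GK95}
spends on \emph{one} round. For fixed $\eps$ it is optimal up to such
factors.
\end{itemize}

Our starting point is Apt's treatment of order independence in
\cite{Apt11}. There dominance is a property of a single strategy, and the
central question is whether this property persists when the game shrinks.
We use a quantitative form of that persistence. The set of beliefs that
justify a strategy can only shrink, and as a result a suitably chosen
approximate justification moves little during the \emph{entire}
elimination. So it is much cheaper to repair it than to recompute it.

\section{Dominance relations and beliefs}

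Fix a finite game $G:=(G_1,\ldots,G_n,p_1,\ldots,p_n)$ with $n\geq 2$
players, and a number $m\geq 2$ such that each $G_i$ has at most $m$
elements. By $\Delta S$ we denote the set of probability distributions on
$S$. Payoffs are extended to them by taking expectations. A
\bfe{restriction} $R$ consists of non-empty sets $R_i\subseteq G_i$, and
inclusion of restrictions is componentwise. We write $s,t$ for strategies
of a player $i$ and $c$ for an element of
$R_{-i}:=\prod_{j\neq i}R_j$. A \bfe{belief} of player $i$ in $R$ is an
element of $\Delta R_{-i}$. We regard it as a vector indexed by $G_{-i}$
that vanishes outside $R_{-i}$.

We use the terminology of \cite{Apt11}. A \bfe{dominance relation} $D$
specifies which strategies are $D$-dominated in each restriction. The
notation $R\to_D R'$ means that the restriction $R'$ results from $R$ by
removing one or more of them. An \bfe{outcome} is a restriction that is
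obtained from $G$ by such steps and admits no further step, and $D$ is
\bfe{order independent} if the outcome is always unique. The relation is
\bfe{hereditary} if a dominated strategy that survives a step
$R\to_D R'$ is still dominated in $R'$, and \bfe{monotonic} if this holds
for all $R'\subseteq R$.

A strategy $s\in R_i$ is
\begin{itemize}
\item \bfe{$SM$-dominated} in $R$ if for some $y\in\Delta R_i$ we have
$p_i(y,c)>p_i(s,c)$ for all $c\in R_{-i}$,
\item \bfe{$WM$-dominated} in $R$ if for some $y\in\Delta R_i$ we have
$p_i(y,c)\geq p_i(s,c)$ for all $c\in R_{-i}$, with at least one strict
inequality.
\end{itemize}
The relation $SM$ is order independent \cite{OR94}, which in \cite{Apt11}
is derived from its hereditarity. Its outcome, denoted by $G^{SM}$,
consists of the (correlated) rationalizable strategies. The relation $WM$
is not order independent. Call a restriction \bfe{reachable} if it is
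obtained from $G$ by zero or more $\to_{WM}$ steps. Note that each
$\to_{SM}$ step is a $\to_{WM}$ step.

The \bfe{regret matrix} of $s\in G_i$ is given by
\[
M^s(t,c):=p_i(t,c)-p_i(s,c)\qquad (t\in G_i,\ c\in G_{-i}),
\]
and we put
\[
B_R(s):=\{\mu\in\Delta R_{-i}\mid M^s\mu\leq 0\}.
\]
These are the beliefs in $R$ to which $s$ is a best response among all
strategies of the \emph{initial} game. Clearly $R'\subseteq R$ implies
$B_{R'}(s)\subseteq B_R(s)$. The next lemma is in essence known, see
\cite{Apt07} and \cite{BFK08}.

\begin{lemma}[Belief]\label{lem:belief}
Let $R$ be reachable and $s\in R_i$. Then $s$ is $SM$-dominated in $R$ iff
$B_R(s)=\emptyset$, and $s$ is $WM$-dominated in $R$ iff no belief in
$B_R(s)$ has support $R_{-i}$.
\end{lemma}

\Proof
By Lemmas 3 and 4 of \cite{Pea84} both statements hold when best responses
are taken within $R_i$ instead of $G_i$. So it suffices to show that
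\[
\max_{t\in R_i}p_i(t,\mu)=\max_{t\in G_i}p_i(t,\mu)
\quad\mbox{for all }\mu\in\Delta R_{-i}.
\]
This is true for $G$. Suppose it is true for $R$ and $R\to_{WM}R'$. A best
response in $R_i$ to a belief with support $R_{-i}$ is not $WM$-dominated
in $R$, so it belongs to $R'_i$. Hence the maxima over $R_i$ and $R'_i$
agree for such beliefs. By continuity they agree on all of
$\Delta R_{-i}$, and in particular on $\Delta R'_{-i}$.
\HB

We count arithmetic operations and comparisons on real numbers, and do not
estimate bit complexity. The randomized algorithm may also evaluate $\exp$
and $\ln$ and draw a uniform random number at unit cost. The notation
$\tO(f)$ hides a factor polynomial in $\log f$. By $\one$ we denote the
all-ones vector and by $M_c$ the column $c$ of a matrix $M$.

Throughout, $\beta\in[1/2,1]$ is a constant such that a
$d\times\lceil d^{\beta}\rceil$ matrix can be multiplied by a
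$\lceil d^{\beta}\rceil\times d$ matrix in $O(d^{1+2\beta})$ operations.
The schoolbook method gives $\beta=1$. By \cite[Table 1]{ADV25} one can
take $\beta=0.5275$, and the recent preprint \cite{Uzn26} permits any
$\beta>1/2$.

\section{Computing the outcomes}

We rely on two generic results, which do not mention games. In both of
them the input is revealed gradually, and each piece of it may depend on
the earlier answers of the procedure.

For a linear subspace $V$ of $\mathbb{R}^d$ and
$F\subseteq\{1,\ldots,d\}$ let
\[
P(F):=\{y\in V\mid y\geq 0,\ \textstyle\sum_j y_j=d,\
y_j=0\mbox{ for all }j\in F\}.
\]

\begin{theorem}\label{thm:cone}
Let $V\subseteq\mathbb{R}^d$ be a linear subspace that contains $\one$,
given by linearly independent equations, and let $0<\delta\leq 1/2$.
Suppose that an initially empty set $F$ is repeatedly enlarged. There is a
deterministic procedure that after each enlargement either stops,
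correctly reporting that $P(F)=\emptyset$, or returns $x\in V$ with $x>0$
and $\sum_j x_j=d$ such that
\begin{enumerate}[(a)]
\item $x_j\leq\delta$ for all $j\in F$,
\item $y\leq 2d\,x$ for all $y\in P(F)$.
\end{enumerate}
It uses $\tO(d^{2+\beta}\log(1/\delta))$ operations in total.
\end{theorem}

\begin{theorem}\label{thm:matrix}
Let $M$ be a $k\times N$ matrix with entries in $[-1,1]$, each of which can
be read at unit cost, and let $\eps,\rho\in(0,1/2]$. Suppose that columns
are repeatedly deleted, the set $C$ of the remaining columns being always
non-empty. There is a randomized procedure that, at the start and after
each deletion, either stops or waits, such that
\begin{enumerate}[(a)]
\item when it stops, it returns a probability vector $y$ with
$y^{\top}M_c>0$ for all $c\in C$,
\item with probability at least $1-\rho$, every time it waits there exists
$\mu\in\Delta C$ such that all entries of $M\mu$ are smaller than $\eps$.
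\end{enumerate}
It uses $\tO((k+N)\,\eps^{-2}\log(1/\rho))$ operations in total.
\end{theorem}

Both proofs are given in the appendix. Note that the last bound involves
$k+N$ and not $kN$. We now apply these theorems to three dominance
relations, each time running one procedure per strategy.

\subsection{Strict dominance by a mixed strategy}\label{sec:SM}

Assume that $n=2$ and that the payoffs are integers. Let $\Gamma\geq 2$ be
a given integer that bounds the absolute values of all subdeterminants of
the regret matrices, and put
\[
L:=\log_2(m\Gamma).
\]
If the payoffs have absolute value at most $U\geq 1$, one can always take
$\Gamma=(2mU)^m$, which gives $L=O(m\log(mU))$.

Fix $s\in G_i$ and write $M$ for $M^s$. Consider the subspace
\[
V^s:=\{(q,z,\lambda)\in
\mathbb{R}^{G_{-i}}\times\mathbb{R}^{G_i}\times\mathbb{R}\mid
Mq+z=\lambda(M\one+\one)\}.
\]
It contains $\one$, its equations are independent, and the number $d$ of
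coordinates is at most $2m+1$. For a restriction $R$ let $F_R$ consist of
the coordinate $\lambda$ and of the coordinates $q_c$ with
$c\notin R_{-i}$. This set grows when $R$ shrinks. Up to positive scaling,
the elements of $P(F_R)$ are exactly the vectors $(\mu,-M\mu,0)$ with
$\mu\in B_R(s)$.

Let $S_R(s)$ be the union of the supports of the beliefs in $B_R(s)$. We
run the procedure of Theorem \ref{thm:cone} on $V^s$ with
$\delta:=2^{-6L}$. Although its answers are approximate, they determine
this set exactly.

\begin{lemma}[Support]\label{lem:support}
If the procedure returns $(q,z,\lambda)$ for $F_R$, then
\[
S_R(s)=\{c\in R_{-i}\mid q_c\geq 2^{-3L}\}.
\]
\end{lemma}

\Proof
Let $A$ be the submatrix of $M$ formed by the columns in $R_{-i}$. By
Cramer's rule, applied to their extreme rays, each of the cones
\[
\{a\geq 0\mid Aa\leq 0\}\quad\mbox{and}\quad
\{v\geq 0\mid v^{\top}A\geq 0\}
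\]
is generated by integer vectors with entries at most $\Gamma$. Recall that
$2^L=m\Gamma\geq 4$.

Let $c\in S_R(s)$. Then some generator $a$ of the first cone has
$a_c\geq 1$. The coordinates of $(a,-Aa,0)$ sum to at most
$m\Gamma+m^2\Gamma^2\leq 2\cdot 2^{2L}$. So $P(F_R)$ has an element whose
coordinate $c$ is at least $d\,2^{-2L}/2$. By property (b),
$q_c\geq 2^{-2L}/4\geq 2^{-3L}$.

Let now $c\in R_{-i}\setminus S_R(s)$. By Farkas' Lemma some element of
the second cone has a positive product with $M_c$. So some generator $v$
satisfies $v^{\top}M_c\geq 1$. For every column $c'$ of $M$ we have
$|v^{\top}M_{c'}|\leq m\Gamma^2$. Hence by property (a)
\[
q_c-\delta m^2\Gamma^2\;\leq\;v^{\top}Mq\;\leq\;
\lambda\,v^{\top}(M\one+\one)\;\leq\;2\delta m^2\Gamma^2 ,
\]
and so $q_c\leq 3\cdot 2^{-4L}<2^{-3L}$.
\HB

\begin{theorem}\label{thm:SM}
In a two-player game with integer payoffs and at most $m$ strategies per
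player, the rationalizable strategies can be computed deterministically in
$\tO(m^{3+\beta}L)$ operations.
\end{theorem}

\Proof
Start with $R:=G$, run one procedure for each strategy, and pass to it the
set $F_R$ whenever this set changes. If the procedure of $s$ stops, then
$S_R(s)=\emptyset$ for the current and all later restrictions. Otherwise
$S_R(s)$ is given by the Support Lemma \ref{lem:support}. By the Belief
Lemma \ref{lem:belief} the $SM$-dominated strategies are those with
$S_R(s)=\emptyset$. We remove them and repeat until none is left.

There are at most $2m$ procedures, each using $\tO(m^{2+\beta}L)$
operations. Reading off the sets $S_R(s)$ takes $O(m^2)$ operations for
each of the at most $2m$ restrictions.
\HB

For $\beta=1$ the bound is $\tO(m^4L)$. Up to logarithmic factors this is
the cost of a single round when each linear program is solved by the
$O(m^3L)$ method of \cite{Vai90}. Since the sets $B_R(s)$ are nested, one
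could also keep alive one run of a cutting plane method per strategy. With
the cubic method of \cite{JLSW20} this again leads to the exponent $4$.
Theorem \ref{thm:cone} goes below it because all constraints that can ever
be added are known in advance.

\subsection{Weak dominance by a mixed strategy}

The relation $WM$ is not hereditary, since a weakly dominated strategy may
cease to be dominated. Nevertheless it is determined by the shrinking sets
$B_R(s)$, so the same procedures apply.

\begin{theorem}\label{thm:WM}
Consider a two-player game with integer payoffs and at most $m$ strategies
per player, and a sequence of $\to_{WM}$ steps that starts in it and is
revealed one step at a time. The $SM$-dominated and the $WM$-dominated
strategies can be listed at the start and after each step,
deterministically and in $\tO(m^{3+\beta}L)$ operations in total. In
particular, the iteratively admissible strategies can be computed within
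this bound.
\end{theorem}

\Proof
Maintain the sets $S_R(s)$ as in the proof of Theorem \ref{thm:SM}. The
set $B_R(s)$ is convex, so it contains a belief with support $R_{-i}$ iff
$S_R(s)=R_{-i}$. Both lists are now provided by the Belief Lemma
\ref{lem:belief}. For the last claim remove in each step all
$WM$-dominated strategies.
\HB

The theorem also covers the procedure of \cite{DF90}, in which one round
of weak dominance is followed by iterated strict dominance. It does not
help to search among the orders. Deciding whether some order of weak
dominance removes a given strategy is NP-complete \cite{CS05}.

\subsection{Strict dominance with a margin}

Let now the number of players be arbitrary but fixed, let the payoffs lie
in $[0,1]$, and let $0<\eps\leq 1/2$. We call $s\in R_i$
\bfe{$\eps$-dominated} in $R$ if for some $y\in\Delta G_i$
\[
\forall c\in R_{-i}\quad p_i(y,c)\geq p_i(s,c)+\eps .
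\]

By the Belief Lemma \ref{lem:belief}, in a reachable restriction such a
strategy is $SM$-dominated. Further, $\eps$-dominance is monotonic. So a
restriction without $\eps$-dominated strategies is contained in every
stage of every iteration of this relation. Hence there is a unique outcome
$G^{\eps}$, the largest restriction without $\eps$-dominated strategies,
and $G^{SM}\subseteq G^{\eps}$. Equality holds as soon as in \emph{some}
order of elimination leading to $G^{SM}$ all margins are at least $\eps$.
In particular it holds for all sufficiently small $\eps$.

\begin{theorem}\label{thm:margin}
Fix $n\geq 2$. Consider an $n$-player game with payoffs in $[0,1]$ and at
most $m$ strategies per player, and let $\eps,\rho\in(0,1/2]$. A
restriction $R$ with
\[
G^{SM}\subseteq R\subseteq G^{\eps}
\]
can be computed
\begin{enumerate}[(i)]
\item by a randomized algorithm in $\tO(m^n\eps^{-2}\log(1/\rho))$
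operations, where the first inclusion always holds and the second one
holds with probability at least $1-\rho$,
\item for $n=2$, deterministically in $\tO(m^{3+\beta}\log(1/\eps))$
operations.
\end{enumerate}
\end{theorem}

\Proof
(i) For each strategy $s$ run the procedure of Theorem \ref{thm:matrix} on
$M^s$, with failure probability $\rho/(nm)$. These matrices are not stored,
as each entry is a difference of two payoffs. Start with $R:=G$. As long
as the procedure of some $s$ in $R$ has stopped, remove $s$ from $R$ and
delete the columns that involve $s$ in the procedures of the other
players.

By property (a) a removed strategy has $B_R(s)=\emptyset$. So by the
Belief Lemma \ref{lem:belief} each removal is a $\to_{SM}$ step, and order
independence gives $G^{SM}\subseteq R$. At the end the procedures of all
strategies in $R$ wait. With probability at least $1-\rho$ property (b)
holds for all of them. Then no strategy is $\eps$-dominated in $R$, and so
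$R\subseteq G^{\eps}$. There are at most $nm$ procedures, each with
$k\leq m$ and $N\leq m^{n-1}$, which gives the bound.

(ii) Proceed in the same way, using the procedure of Theorem
\ref{thm:cone} on $V^s$ with $\delta:=\eps/(6m^2)$. If it stops, then
$B_R(s)=\emptyset$. Suppose that it returns $(q,z,\lambda)$, and let
$k:=|G_i|$. Each entry of $z$ is at most $\|q\|_1+\delta(m+1)$, so
\[
k+2\leq d\leq(k+1)\|q\|_1+\delta(m^2+m+1)\leq(k+1)\|q\|_1+1 .
\]
Thus $\|q\|_1\geq 1$. Let $q'$ result from $q$ by setting the entries
outside $R_{-i}$ to $0$. Then $\|q-q'\|_1\leq m\delta$, so
$\|q'\|_1\geq 1/2$ and the entries of $M^sq'$ are at most $3m\delta$.
Against the belief $q'/\|q'\|_1$ all regrets of $s$ are therefore at most
$6m\delta<\eps$. So $s$ is not $\eps$-dominated in $R$.
\HB

A fixed margin does not limit the number of rounds. Let both players have
the strategies $0,\ldots,m-1$, where $0$ always pays $1/2$, while $j\geq 1$
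pays $1$ against $j+1$ and $0$ otherwise. Then the elimination takes $m-1$
rounds, each with margin $1/2$.

For fixed $\eps$ and $\rho\leq 1/3$ the bound in (i) is optimal up to
logarithmic factors. Indeed, give each player $m$ strategies, let one
strategy of player 1 always pay $1/2$, and let all other payoffs be $0$.
Then $R_1$ must consist of this strategy alone. Raising any one of the
other $(m-1)m^{n-1}$ payoffs of player 1 to $1$ forces a second strategy
into $R_1$. So any algorithm has to read $\Omega(m^n)$ payoffs.

Rationalizability with a margin was studied in \cite{WKBJ23}, where the
aim is to learn one rationalizable profile or equilibrium from noisy
payoffs. Closest to Theorem \ref{thm:matrix} are the algorithms of
\cite{BKS23} for packing and covering programs under restricting updates.
Their total time is nearly linear in the size of the matrix. With one
program per strategy this would still be cubic for two players.

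\section{Conclusions}

Three ingredients made these bounds possible. Following \cite{Apt11}, we
treated being dominated as a property of one strategy, so that a single
vector per strategy had to be maintained. Next, we compared each strategy
with all strategies of the initial game. This made the sets of justifying
beliefs nested, and so one potential function could serve for all rounds.
Finally, the drop of this potential over \emph{any} period controls the
square of the distance by which the maintained vector moves in that
period. This is the content of the two Stability Lemmas in the appendix,
and it is what makes a step cheaper than one multiplication of the payoff
matrix by a vector.

The results have their limits. The exact algorithms concern two players,
and their logarithmic factors are large. With fast matrix multiplication
their exponent $3+\beta$ is still above that of a single round, and we do
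not know whether the gap can be closed. Rationalizability with independent
beliefs for three or more players is not covered, because the justifying
beliefs then need not form a convex set.

\section*{Appendix}

\subsection*{The deterministic procedure}

The procedure of Theorem \ref{thm:cone} approximately maximizes
$\sum_j\ln x_j$ minus a growing charge on the coordinates in $F$. Each
logarithm is replaced by a quadratic model, and only one model is renewed
per step. Lazy renewal of the scaling goes back to \cite{Kar84}, separately
renewed quadratic models appear in \cite{RK16}, and interior point methods
were applied to changing flow problems in \cite{BLS23}. The point to be
proved is that one renewal per step suffices, in whatever order $F$ grows.

Let $W:=\{z\in V\mid\sum_j z_j=0\}$. For a real number $a>0$ let
\[
\ell_a(\xi):=\ln a+(\xi/a-1)-\tfrac12(\xi/a-1)^2 .
\]
A \bfe{state} consists of vectors $u>0$ and $w\geq 0$ in $\mathbb{R}^d$.
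It determines the strictly concave quadratic function
\[
Q(y):=\sum_j\ell_{u_j}(y_j)-w\cdot y,
\]
its maximizer $x$ on $\one+W$, and the \bfe{potential} $\Psi:=Q(x)$. When
$x>0$, the \bfe{lag} of a coordinate $j$ is $|\ln(x_j/u_j)|$, and $h$
denotes the largest lag. The states are numbered $0,1,\ldots$, and
$u^\tau,w^\tau,x^\tau,\Psi_\tau,h_\tau$ refer to state $\tau$.

Let $H$ be the least positive integer such that $2^H>T$, where
\[
\theta:=(68H^2)^{-2},\qquad
T:=d\,\lceil\log_2(2/\delta)\rceil\,\theta^{-3}.
\]
Then $T=\tO(d\log(1/\delta))$.

In state $0$ we have $u=\one$ and $w=0$. The gradient of $Q$ at $\one$ is
then $\one$, which is orthogonal to $W$. So $x^0=\one$ and $\Psi_0=h_0=0$.
As long as some $c\in F$ has $x_c>\delta$, the procedure makes a
\bfe{step}: it picks such a $c$ and a coordinate $j$ of largest lag, sets
\[
w_c:=w_c+8\theta^3/x_c,\qquad u_j:=x_j,
\]
and recomputes $x$. When there is no such $c$, it returns $x$ and later
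resumes from the same state. On reaching state $T$ it stops and reports
that $P(F)=\emptyset$.

Call a state \bfe{good} if $x>0$ and $h\leq\theta/2$. We shall see that
all states are good, so the procedure is well defined. Consider a good
state and put $r_j:=x_j/u_j-1$. Then $|r_j|\leq\theta$. Since
$|\ln(1+r)-r+r^2/2|\leq\theta^3$ for $|r|\leq\theta$, we have
\begin{equation}\label{eq:model}
|\ell_{u_j}(x_j)-\ln x_j|\leq\theta^3,\qquad
\sigma_j:=\ell'_{u_j}(x_j)=\frac{1-r_j}{u_j}=\frac{1-r_j^2}{x_j}.
\end{equation}
The tangent of $\ell_{u_j}$ at $x_j$ is
\[
f_j(\xi)=\sigma_j\xi-1+\ln u_j+r_j+r_j^2/2
\;\geq\;\sigma_j\xi-1-\ln\sigma_j-\theta^3 .
\]
Write $\tr{a}:=\min(1,|a|)$. This function is subadditive, and
$e^a-1-a\geq\tr{a}^2/3$ for all real $a$. So for $\xi>0$
\begin{equation}\label{eq:tangent}
f_j(\xi)\geq\ln\xi+\tfrac13\tr{\ln(\sigma_j\xi)}^2-\theta^3 .
\end{equation}
Finally, the gradient of $Q$ at $x$ is orthogonal to $W$, so
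\begin{equation}\label{eq:opt}
\Psi=\sum_j f_j(y_j)-w\cdot y\quad\mbox{for all }y\in\one+W .
\end{equation}

\begin{lemma}[Step]\label{lem:step}
If a step is made in a good state $\tau$, then $x^{\tau+1}>0$,
$h_{\tau+1}\leq h_\tau+3\theta^2$, and
$6\theta^3\leq\Psi_\tau-\Psi_{\tau+1}\leq 9\theta^3$.
\end{lemma}

\Proof
Mark the new state by primes, and let $e_j$ be the $j$th unit vector. By
(\ref{eq:model}), $Q(x)-Q'(x)$ lies between $7\theta^3$ and $9\theta^3$,
and
\begin{equation}\label{eq:g}
g:=\nabla Q'(x)-\nabla Q(x)
=\frac{r_j^2}{x_j}\,e_j-\frac{8\theta^3}{x_c}\,e_c .
\end{equation}
Let $E$ be the diagonal matrix with the diagonal $u'$. All ratios
$u'_l/x_l$ are at most $e^{\theta/2}\leq 1.01$, so
$\|Eg\|_2\leq\theta^2+9\theta^3\leq 2\theta^2$. For $z\in W$
\[
Q'(x+z)-Q'(x)=g\cdot z-\tfrac12\|E^{-1}z\|_2^2 .
\]
Hence $E^{-1}(x'-x)$ is the orthogonal projection of $Eg$ on $E^{-1}W$.
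Its norm is at most $2\theta^2$, and
$0\leq Q'(x')-Q'(x)\leq 2\theta^4\leq\theta^3$. This gives the bounds on
the potential. It also gives $|x'_l/x_l-1|\leq 2.02\,\theta^2$ for all $l$,
so $x'>0$ and $|\ln(x'_l/x_l)|\leq 3\theta^2$. As
$|\ln(x_l/u'_l)|\leq h$, the bound on the lag follows.
\HB

\begin{lemma}[Stability I]\label{lem:stab1}
If $a\leq b$ and the states $a,\ldots,b$ are good, then
\[
\sum_j\tr{\ln(x^b_j/x^a_j)}^2\leq 72\,\theta^3(b-a).
\]
\end{lemma}

\Proof
Let $f_j,\sigma_j,r_j$ refer to state $a$. Put
\[
\alpha_j:=\ln(x^b_j/x^a_j),\qquad
D_j:=f_j(x^b_j)-\ell_{u^b_j}(x^b_j).
\]
Apply (\ref{eq:opt}) in state $a$ to $y=x^b$. Since $w^b\geq w^a$ and
$x^b>0$, we get with the Step Lemma \ref{lem:step}
\[
\sum_j D_j\leq\Psi_a-\Psi_b\leq 9\theta^3(b-a).
\]

If $u^b_j=u^a_j$, then $f_j$ is a tangent of $\ell_{u^b_j}$, and so
\[
D_j=\tfrac12\bigl((x^b_j-x^a_j)/u^a_j\bigr)^2
\geq\tfrac12(1-\theta)^2\alpha_j^2\geq\tfrac16\tr{\alpha_j}^2 .
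\]
There are at most $b-a$ other coordinates. For them we use
$\ln(\sigma_jx^b_j)=\alpha_j+\ln(1-r_j^2)$ and
$|\ln(1-r_j^2)|\leq 2\theta^2$, which give
$\tr{\alpha_j}^2\leq 2\tr{\ln(\sigma_jx^b_j)}^2+8\theta^4$. By
(\ref{eq:tangent}) in state $a$ and (\ref{eq:model}) in state $b$,
\[
D_j\geq\tfrac13\tr{\ln(\sigma_jx^b_j)}^2-2\theta^3
\geq\tfrac16\tr{\alpha_j}^2-3\theta^3 .
\]
Summing over $j$ we obtain
$\frac16\sum_j\tr{\alpha_j}^2\leq 12\,\theta^3(b-a)$.
\HB

The next proof uses the dyadic decomposition known from the
Rademacher--Menshov inequality.

\begin{lemma}[Lag]\label{lem:lag}
All states reached by the procedure are good.
\end{lemma}

\Proof
State $0$ is good. Suppose that the states $0,\ldots,b$ are good, where
$b<T$. By the Step Lemma \ref{lem:step} it suffices to show that
$h_b\leq\theta/4$.

For $k=0,\ldots,H$ let $I_k$ be the set of integers $\tau\geq 0$ with
$b-2^k<\tau\leq b$, and let $\nu_k:=\min_{\tau\in I_k}h_\tau$. Then
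$\nu_0=h_b$, and $\nu_H=0$ because $0\in I_H$. Fix $k<H$ with
$\nu_k>\nu_{k+1}$ and choose $a\in I_{k+1}$ with $h_a=\nu_{k+1}$. Then
$a\notin I_k$. So $I_k$ has $2^k$ elements, all larger than $a$, and
$b-a<2^{k+1}$.

Let $j_\tau$ be the coordinate of largest lag picked in state $\tau$ (for
$\tau=b$ take any such coordinate). Given $\tau\in I_k$, write $j:=j_\tau$.
Let $\tau'$ be the last index in $[a,\tau)$ with $j_{\tau'}=j$, or
$\tau':=a$ if there is none. In the first case $u^\tau_j=x^{\tau'}_j$. In
the second case $u^\tau_j=u^a_j$, and the lag of $j$ in state $a$ is at
most $\nu_{k+1}$. In state $\tau$ the lag of $j$ is at least $\nu_k$, and
$\nu_k<1$. So in both cases
\[
\tr{\ln(x^\tau_j/x^{\tau'}_j)}\geq\nu_k-\nu_{k+1}.
\]

Call the intervals $[i2^l,(i+1)2^l]$, with integers $i\geq 0$ and
$0\leq l<H$, \emph{dyadic}. Each $[\tau',\tau]$ splits into at most $2H$
dyadic intervals. The intervals $[\tau',\tau]$ that belong to the same
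coordinate do not overlap, so no dyadic interval is used twice for one
coordinate. By subadditivity and the Cauchy--Schwarz inequality
\[
2^k(\nu_k-\nu_{k+1})^2\leq
2H\sum_{[a',b']}\sum_j\tr{\ln(x^{b'}_j/x^{a'}_j)}^2,
\]
where $[a',b']$ ranges over the dyadic subintervals of $[a,b]$. Their total
length is at most $H\,2^{k+1}$. So by the Stability Lemma \ref{lem:stab1}
the right-hand side is at most $288H^2\theta^3\,2^k$. Hence
$\nu_k-\nu_{k+1}\leq 17H\theta^{3/2}$. Summing over $k$ we get
$h_b\leq 17H^2\theta^{3/2}=\theta/4$.
\HB

\noindent
\textbf{Proof of Theorem \ref{thm:cone}}.

A returned vector $x$ lies in $\one+W$, is positive by the Lag Lemma
\ref{lem:lag}, and satisfies (a) by construction. Let $y\in P(F)$. The
vector $w$ vanishes outside $F$, so $w\cdot y=0$. Applying (\ref{eq:opt})
to $y$ and to $x$ we get
\[
\sum_j\sigma_jy_j=\sum_j\sigma_jx_j-w\cdot x\leq d .
\]
As $\sigma_j\geq 1/(2x_j)$, this proves (b).

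Next, suppose that state $\tau$ is reached while $P(F)$ has an element $y$.
Put $y^*:=(1-\delta/2)y+(\delta/2)\one$. Then $y^*\in\one+W$ and
$y^*_j\geq\delta/2$, with equality for $j\in F$. Each step so far used some
$c\in F$ with $x_c>\delta$, and so increased $w\cdot y^*$ by at most
$4\theta^3$. By (\ref{eq:tangent}), (\ref{eq:opt}) and the Step Lemma
\ref{lem:step}
\[
d\ln(\delta/2)-d\theta^3-4\theta^3\tau\leq\Psi_\tau\leq-6\theta^3\tau .
\]
This implies $\tau<T$. So the report made in state $T$ is correct.

It remains to count the operations. Let the columns of $Z$ be a basis of
$W$, and put
\[
K:=Z\bigl(Z^{\top}\mathrm{diag}(u)^{-2}Z\bigr)^{-1}Z^{\top},
\]
with $K:=0$ if $W=\{0\}$. Initially $K$ is the orthogonal projection
$I-A^{\top}(AA^{\top})^{-1}A$ on $W$. Here the rows of $A$ are the given
equations of $V$ and $\one^{\top}$; they are independent because
$\one\in V$. A product of two $d\times d$ matrices splits into
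$O(d^{1-\beta})$ products of the shape in the definition of $\beta$. So it
takes $O(d^{2+\beta})$ operations, and by the block recursion of
\cite{Str69} so does the computation of the initial $K$.

In a step, with $\kappa:=(u'_j)^{-2}-u_j^{-2}$ and $g$ as in (\ref{eq:g}),
the Sherman--Morrison formula and the proof of the Step Lemma
\ref{lem:step} give
\[
K'=K-\frac{\kappa}{1+\kappa K_{jj}}\,(Ke_j)(Ke_j)^{\top},
\qquad x'=x+K'g .
\]
Since $g$ has at most two non-zero entries, a step needs one column of
$K$, at most two columns of $K'$, and $O(d)$ further operations. The lags
are compared through the numbers $\max(x_j/u_j,u_j/x_j)$.

As in \cite{San04}, we store $K$ as an explicit matrix plus a list of at
most $\lceil d^{\beta}\rceil$ terms of rank one. Then a column costs
$O(d^{1+\beta})$ operations. When the list is full, we add it to the
explicit matrix by one rectangular product, which costs $O(d^{1+2\beta})$
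operations. So the total is
$O(d^{2+\beta}+Td^{1+\beta})=\tO(d^{2+\beta}\log(1/\delta))$.
\HB

\subsection*{The randomized procedure}

The procedure of Theorem \ref{thm:matrix} uses multiplicative weights, as
do \cite{GK95} and \cite{BKS23}, but it may also \emph{undo} an earlier
update. This is what yields the stability lemma below. Estimating a
matrix-vector product by sampling from the difference of two iterates comes
from \cite{CJST19}, and a hierarchy of reference points was used in
\cite{CJJS24}.

Put $\eta:=\eps/8$. A \bfe{state} now consists of a vector
$y\in\mathbb{N}^k$ and a set of columns $S\supseteq C$. It determines
\[
\Phi:=\ln\sum_{c\in S}\exp(-\eta\,y^{\top}M_c),\qquad
q(c):=\exp(-\eta\,y^{\top}M_c-\Phi)\quad(c\in S),
\]
with $q(c):=0$ outside $S$, and the vector $g:=Mq$. A \bfe{move} either
increases some $y(t)$ by $1$, with \bfe{gain} $g(t)$, or decreases some
positive $y(t)$ by $1$, with gain $-g(t)$. Let $\gamma$ be the maximum of
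$0$ and of the gains of all moves. A subscript indicates the number of the
state.

In state $0$ we have $y=0$ and $S$ contains all columns, so
$\Phi_0=\ln N$. On entering a state the procedure acts as follows.
\begin{enumerate}[1.]
\item If $\Phi<0$, it stops and returns $y/\|y\|_1$.
\item Otherwise it computes an estimate $\hat g$ of $g$, described below.
If the largest gain computed from $\hat g$ is at least $5\eta$, it makes a
move that attains it.
\item Otherwise it waits as long as $q(S\setminus C)<\eta$, and then sets
$S:=C$.
\end{enumerate}
Each move and each change of $S$ leads to the next state. Call an estimate
\bfe{accurate} if $\|\hat g-g\|_\infty\leq\eta$.

\begin{lemma}[Progress]\label{lem:progress}
If the procedure leaves a state $\tau$ with an accurate estimate, then
$\Phi_\tau-\Phi_{\tau+1}\geq\max(\eta^2,\eta\gamma_\tau/2)$.
\end{lemma}

\Proof
A change of $S$ lowers $\Phi$ by at least $-\ln(1-\eta)\geq\eta$, which
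suffices since $\gamma_\tau\leq 1$.

For $|a|\leq 1$ we have $e^{-a}\leq 1-a+a^2$. So a move with gain $v$
multiplies $e^{\Phi}$ by at most $1-\eta v+\eta^2$, and lowers $\Phi$ by at
least $\eta(v-\eta)$. Let $\hat\gamma\geq 5\eta$ be the largest estimated
gain. The chosen move has $v\geq\hat\gamma-\eta$, and
$\gamma_\tau\leq\hat\gamma+\eta$. So $v-\eta\geq\hat\gamma-2\eta$, which is
at least $\eta$ and at least $(\hat\gamma+\eta)/2\geq\gamma_\tau/2$.
\HB

\begin{lemma}[Stability II]\label{lem:stab2}
Let $0<b-a\leq 2^l$, and let the estimates in the states $a,\ldots,b-1$ be
accurate. Then
\[
\|q_b-q_a\|_1\leq 4(l+1)\sqrt{\Phi_a-\Phi_b}.
\]
\end{lemma}

\Proof
Put $\phi:=\Phi_a-\Phi_b$. For $a<\tau\leq b$ we have
$S_\tau\subseteq S_a$, so the relative entropy of $q_\tau$ with respect to
$q_a$ equals
\[
\Phi_a-\Phi_\tau-\eta\,(y_\tau-y_a)\cdot g_\tau .
\]
If $y_\tau(t)>y_a(t)$, then decreasing $y(t)$ is a move in state $\tau$, so
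$-g_\tau(t)\leq\gamma_\tau$. Further, $g_\tau(t)\leq\gamma_\tau$ for all
$t$, and $\|y_\tau-y_a\|_1\leq\tau-a$. So by Pinsker's inequality
\begin{equation}\label{eq:pinsker}
\tfrac12\|q_\tau-q_a\|_1^2\leq\phi+\eta\gamma_\tau\|y_\tau-y_a\|_1
\leq\phi+\eta\gamma_\tau(b-a).
\end{equation}

Suppose first that $b=a+1$. If $S$ was changed, then $y_b=y_a$ and
(\ref{eq:pinsker}) gives $\|q_b-q_a\|_1\leq\sqrt{2\phi}$. If a move was
made, then each $q(c)$ changed by a factor between $e^{-2\eta}$ and
$e^{2\eta}$. So $\|q_b-q_a\|_1\leq 4\eta\leq 4\sqrt\phi$ by the Progress
Lemma \ref{lem:progress}.

We now use induction on $l$ and assume that $b-a\geq 2$. Consider the
$\lfloor(b-a)/2\rfloor$ indices that immediately precede $b$. There are at
least $(b-a)/3$ of them, and by the Progress Lemma \ref{lem:progress} their
values $\eta\gamma_\tau$ sum to at most $2\phi$. So one of them satisfies
$\eta\gamma_\tau(b-a)\leq 6\phi$. For this $\tau$, (\ref{eq:pinsker}) gives
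$\|q_\tau-q_a\|_1\leq\sqrt{14\phi}\leq 4\sqrt\phi$. Since
$0<b-\tau\leq 2^{l-1}$, the induction hypothesis gives
$\|q_b-q_\tau\|_1\leq 4l\sqrt\phi$.
\HB

\noindent
\textbf{Proof of Theorem \ref{thm:matrix}}.

We first describe the estimates. Let $T:=\lfloor\eta^{-2}\ln N\rfloor$, let
$H$ be the least positive integer with $2^H>T$, and put
\[
\Lambda:=2(H+1)^2\eta^{-2}\ln\bigl(2k(T+1)/\rho\bigr).
\]
For $\tau\geq 1$ let $\pi(\tau):=\tau-2^l$, where $2^l$ is the largest
power of $2$ that divides $\tau$, and let $v_\tau:=q_\tau-q_{\pi(\tau)}$.
Let $v_0:=q_0$.

In state $\tau$ the procedure draws $\lceil\Lambda\|v_\tau\|_1^2\rceil$
independent columns, taking $c$ with probability
$|v_\tau(c)|/\|v_\tau\|_1$. It computes the average $z_\tau$ of the
corresponding vectors $\|v_\tau\|_1\,\mathrm{sign}(v_\tau(c))\,M_c$, with
$z_\tau:=0$ if $v_\tau=0$. Then it sets
\[
\hat g_0:=z_0,\qquad
\hat g_\tau:=\hat g_{\pi(\tau)}+z_\tau\quad(\tau\geq 1).
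\]
The procedure \emph{gives up}, that is, waits forever, if it needs an
estimate in a state $\tau>T$, or if the total number of drawn columns would
exceed
\[
J:=T+1+\Lambda(1+16H^3\ln N).
\]

Apart from the sampling, a state costs $O(k+N)$ operations, since a move
changes $y^{\top}M$ by one row of $M$. A drawn column costs $O(k+\log N)$
operations. A deleted column costs $O(1)$ operations, needed to update
$q(S\setminus C)$. So the total is $O((T+1)(k+N)+J(k+\log N))$, which is
within the claimed bound.

If $\Phi<0$, then every term of the sum that defines $\Phi$ is smaller than
$1$. So $y^{\top}M_c>0$ for all $c\in S$. This proves (a).

To prove (b), note that given the past, $z_\tau$ is an average of
independent vectors with the mean $Mv_\tau$ and with entries of absolute
value at most $\|v_\tau\|_1$. By Hoeffding's inequality a given entry of
$z_\tau$ deviates from its mean by more than $\eta/(H+1)$ with probability
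at most $\rho/(k(T+1))$. The columns are drawn afresh, so this holds
however the deletions are chosen. Hence with probability at least $1-\rho$
no such deviation ever occurs. Assume this from now on. Each $\hat g_\tau$
is a sum of at most $H+1$ averages whose means add up to $g_\tau$, so all
estimates are accurate.

We claim that the procedure does not give up. An estimate is needed only
when $\Phi_\tau\geq 0$, and then $\tau\leq T$ by the Progress Lemma
\ref{lem:progress}. For such $\tau\geq 1$ the Stability Lemma
\ref{lem:stab2}, which uses only the earlier estimates, gives
\[
\|v_\tau\|_1^2\leq 16H^2(\Phi_{\pi(\tau)}-\Phi_\tau).
\]
The intervals $[\pi(\tau),\tau]$ have at most $H$ different lengths, and
those of the same length do not overlap. On them $\Phi$ decreases and stays
between $0$ and $\ln N$. So $\sum_\tau\|v_\tau\|_1^2\leq 1+16H^3\ln N$, and
at most $J$ columns are requested. This proves the claim.

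Consequently, whenever the procedure waits, all entries of $Mq$ are smaller
than $6\eta$, and $q(S\setminus C)<\eta$. Let $\mu$ be $q$ conditioned on
$C$. Then $\|\mu-q\|_1<2\eta$, so all entries of $M\mu$ are smaller than
$8\eta=\eps$.
\HB

\end{document}
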